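# Augmented Lagrange Multipliers for Almost Every Right-Hand Side: Tame Data and Arbitrary Convex Sets

Claude

*Autonomous unpublished manuscript*

We study finite-dimensional nonconvex problems with constraints $G(x)+y\in K$. The objective and the mapping $G$ are tame (for example, real analytic or semialgebraic), while $K$ is an arbitrary closed convex set. Under semicontinuity and inf-compactness assumptions, we prove that the optimal value function has a second-order expansion at almost every $y$ for which the problem is feasible. If that function also has a quadratic minorant, then for almost every such $y$ there is a unique augmented Lagrange multiplier. The method of multipliers, with globally solved subproblems and a large fixed penalty, then converges to it linearly. No constraint qualification, second-order condition, or regularity of $K$ is assumed, and the objective is not perturbed. For $C^\infty$ data, augmented Lagrange multipliers can fail to exist on a set of positive measure. Among strongly log-convex Denjoy–Carleman classes, the existence theorem holds exactly for the quasianalytic ones.

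*Key words*: augmented Lagrangian; cone constraints; generic properties; o-minimal structure; Alexandrov theorem; method of multipliers

*MSC2020 subject classification*: Primary: 90C31; secondary: 90C46, 49J52, 03C64

## 1. Introduction

The augmented Lagrangian of Hestenes (1969) and Powell (1969) became the basis of a nonconvex duality theory in Rockafellar (1974). In that theory the dual optimum is attained without a gap exactly when the optimal value function can be touched from below by a concave quadratic. The slope at the point of contact is called an augmented Lagrange multiplier.

Shapiro and Sun (2004) developed the theory for constraints given by a closed convex set. They derived existence of these multipliers from Lipschitz stability of nearly optimal solutions under Robinson's constraint qualification, and from a second-order condition when the set is second-order regular. Further criteria appear in Rückmann and Shapiro (2009), Kan and Song (2015), and Dolgopolik (2017). Such criteria have to be verified for the problem at hand. We ask instead whether the multipliers exist for most problems.

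Consider the family of problems $(P_y)$,
$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad G(x)+y\in K,\tag{1.1}$$
where $K\subset\mathbb R^m$ is nonempty, closed and convex. Let $v(y)$ be the optimal value. If $v$ is lower semicontinuous and has a quadratic minorant, then augmented Lagrange multipliers exist on a dense subset of its domain (Rockafellar 1981). Existence *almost everywhere* follows from known results in three situations.

- For convex problems, $v$ is convex.
- If $f$, $G$ and $K$ are all semialgebraic, then $v$ is piecewise smooth. The generic theory of this case is developed in Drusvyatskiy et al. (2016).
- For finitely many sufficiently smooth inequalities, Sard's theorem makes the active gradients independent for almost every $y$ (Spingarn and Rockafellar 1979). Under a compactness assumption $v$ is semiconcave near such $y$, and Alexandrov's theorem applies.

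None of these covers a nonconvex polynomial problem with a general convex set $K$. Such sets arise, for example, as level sets of expected recourse costs or of log-concave distribution functions. Then $v$ is an infimal convolution of a tame function and a convex function, and it need not belong to either class.

In §2, we prove a theorem of Sard type for the sum of a tame relation and a convex subdifferential. It joins the two settings contrasted in Drusvyatskiy et al. (2016): the tame one, and the monotone one of Mignot (1976). In §3, we deduce the main results, Theorems 3.1 and 3.2. For tame, inf-compact problems, $v$ has a second-order expansion almost everywhere on its domain, whatever $K$ is. This gives an augmented Lagrange multiplier when $v$ has a quadratic minorant. Theorem 3.3 shows that, in contrast to Sard's theorem, no degree of differentiability can replace tameness. We also answer a question of Shapiro and Sun about the sigma term. In §4, we discuss the multiplier update. Throughout, the spaces are finite dimensional and all components of $y$ are perturbed.

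We write $B_N$ for the closed ball of radius $N$ about the origin, $\sigma(\cdot,C)$ for the support function of $C$, and $P_K$ and $N_K$ for the metric projection and the normal cone. The Fréchet and limiting subdifferentials are $\hat\partial$ and $\partial$ (see Rockafellar and Wets 1998). The fiber of a set $S$ over $a$ is $S_a:=\{x:(a,x)\in S\}$. "Null" and "almost every" refer to Lebesgue measure.

"Definable" refers to a fixed o-minimal expansion of the real field. A function or mapping is *tame* if its restriction to every ball is definable. Semialgebraic functions, real analytic functions on $\mathbb R^n$, and the indicator function of $\mathbb Z^n$ are all tame in the structure $\mathbb R_{\rm an}$.

## 2. Convex perturbations of isotropic sets

We use the following standard facts (van den Dries 1998, van den Dries and Miller 1996).

- Definable functions of one variable are piecewise $C^2$ and piecewise monotone.
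- Definable families of nonempty sets have definable selections.
- A definable set splits into finitely many cells, compatibly with given definable sets, so that given definable maps are $C^2$ on each cell. Up to the order of coordinates, a $k$-dimensional cell is the graph of a definable $C^2$ map on an open subset of $\mathbb R^k$.
- A definable subset of $\mathbb R^k$ with empty interior is null, and its closure has dimension less than $k$. We call such a set *thin*.

Part (b) of the next lemma is a form of the wing lemma (cf. Loi 1998).

**Lemma 2.1.** (a) *If $S\subset\mathbb R^k\times\mathbb R^N$ is definable, then $(\operatorname{cl}S)_a=\operatorname{cl}(S_a)$ for all $a$ outside a thin set.*

(b) *Let $U\subset\mathbb R^k$ be nonempty and open. Let $S\subset U\times(0,\infty)\times\mathbb R^N$ and $\gamma:U\to\mathbb R^N$ be definable, with $(a,0,\gamma(a))\in\operatorname{cl}S$ for all $a\in U$. Then, after shrinking $U$, the map $\gamma$ is $C^2$ and there is a definable $C^2$ map $\Gamma$ on some $U\times(0,s_0)$, with graph in $S$, such that for every $a\in U$,*
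$$\Gamma(a,s)\to\gamma(a),\qquad D_a\Gamma(a,s)\to D\gamma(a),\qquad s\,\partial_s\Gamma(a,s)\to0\qquad\text{as }s\downarrow0.\tag{2.1}$$

*Proof.* (a) Suppose not. On some open set we can then select $e(a)\in(\operatorname{cl}S)_a\setminus\operatorname{cl}(S_a)$ so that $e(a)$ and $\delta(a):=\min\{1,\operatorname{dist}(e(a),S_a)\}$ are continuous. The open set $\{(a,x):\|x-e(a)\|<\delta(a)\}$ meets $\operatorname{cl}S$ but not $S$, which is impossible.

(b) By (a), we may assume that $(0,\gamma(a))\in\operatorname{cl}(S_a)$. The distance from $\gamma(a)$ to $S_{(a,s)}$ then has lower limit zero as $s\downarrow0$, and hence tends to zero by monotonicity. Select $\Gamma(a,s)\in S_{(a,s)}$ attaining this distance to within $s$. By cell decomposition we can shrink $U$ and $s_0$ so that $\Gamma$ and $\gamma$ are $C^2$.

Each component of $s\,\partial_s\Gamma$ has a limit in $[-\infty,\infty]$. That limit is zero because $\Gamma(a,\cdot)$ converges.

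Each entry of $D_a\Gamma(a,s)-D\gamma(a)$ also has a limit. Fix an entry and a large integer $l$. The set of $a$ at which this entry exceeds $1/l$ for all $s<1/l$ is thin, since otherwise integration along a segment would contradict $\Gamma(\cdot,s)\to\gamma$. The same holds with the opposite sign. So the definable set on which some limit is nonzero is null, hence thin. We remove its closure from $U$. □

We say that a 1-form with continuous coefficients *vanishes* on a definable set $S$ if it is zero on the velocity of every definable $C^1$ curve in $S$. It suffices to check this on a dense set of parameter values. The property is preserved by two operations.

- A form that vanishes on $S$ vanishes on $\operatorname{cl}S$. To see this, apply Lemma 2.1(b) to $U\times(0,\infty)\times S$, where $U$ is any parameter subinterval of a curve in $\operatorname{cl}S$.
- A form vanishes on the image of $S$ under a definable $C^1$ map if its pullback vanishes on $S$. Indeed, definable curves have piecewise $C^1$ lifts.

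**Definition 2.1.** A definable set $R\subset\mathbb R^m\times\mathbb R^m\times\mathbb R$, with points $(\lambda,u,r)$, is *isotropic* if $dr-\langle u,d\lambda\rangle$ vanishes on it.

Consider a graph $M=\{(a,\mu(a)):a\in U\}\subset\mathbb R^m$, where $U\subset\mathbb R^k$ is open, $0\le k\le m$, and $\mu$ is definable and $C^2$. Split vectors as $u=(u',u'')\in\mathbb R^k\times\mathbb R^{m-k}$, and introduce coordinates $(a,b,p,q,r)$ by
$$\lambda=(a,\mu(a)+b),\qquad p=u'+D\mu(a)^Tu'',\qquad q=u''.\tag{2.2}$$
In these coordinates $M$ is given by $b=0$, and $\langle u,d\lambda\rangle=\langle p,da\rangle+\langle q,db\rangle$. For $a\in U$, let $X_a$ be the set of limits of $(b_j/\|b_j\|,q_j)$ along sequences in $R$ with $b_j\ne0$ and $(a_j,b_j)\to(a,0)$.

The three parts of the next lemma are versions of familiar facts. They correspond to the projection formula of Bolte et al. (2007), to Verdier's condition (cf. Loi 1998), and to the isotropy of normal cones to isotropic sets (cf. Kashiwara and Schapira 1990, Chapter 8).

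**Lemma 2.2.** *Let $R$ be bounded and isotropic. Then $\mathbb R^m$ is a finite union of graphs $M$ as above, each taken with a suitable order of coordinates and having the following properties.*

(i) *There are finitely many (possibly no) definable $C^2$ functions $h_1<h_2<\cdots$ on $U$ such that every point of $R$ with $a\in U$ and $b=0$ satisfies $r=h_i(a)$ and $p=\nabla h_i(a)$ for some $i$.*

(ii) *If a sequence in $R$ satisfies $(a_j,b_j,r_j)\to(a,0,h_i(a))$ with $a\in U$, then $\|p_j-\nabla h_i(a_j)\|\le\|b_j\|^{1/2}$ for large $j$.*

(iii) *For each $a\in U$, the form $\langle\theta,dq\rangle$ vanishes on $X_a$, whose points are written $(\theta,q)$.*

*Proof.* We show that any cell has these properties after a thin set is deleted from $U$ and the rest is split into finitely many open pieces. The deleted part is then treated by induction on its dimension.

(i) Over a fixed $\lambda$, the coordinate $r$ takes finitely many values on $R$. Otherwise a selection would give a curve with $\lambda$ constant and $r$ nonconstant. Cell decomposition therefore provides the functions $h_i$. Suppose that points with $b=0$, $r=h_i(a)$ and $p\ne\nabla h_i(a)$ exist over an open set of $a$. A $C^1$ selection of them, restricted to coordinate lines, contradicts $dr=\langle p,da\rangle$. So such points lie over a thin set.

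(ii) Terms with $b_j=0$ are covered by (i). For the other terms, put
$$S:=\{(a,s,\theta,p,q,r):a\in U,\ s>0,\ \|\theta\|=1,\ (a,s\theta,p,q,r)\in R\},$$
and let $S^i$ be the part of $S$ where $\|p-\nabla h_i(a)\|>\sqrt s$. If (ii) fails at $a$, then $\operatorname{cl}S^i$ contains a point $(a,0,\theta,p,q,h_i(a))$.

Suppose that this happens on an open set. Lemma 2.1(b) gives a map $(\theta,p,q,r)(a,s)$ with graph in $S^i$ and with $r(a,s)\to h_i(a)$. Isotropy yields
$$\nabla_ar=p+s(D_a\theta)^Tq,\qquad \partial_sr=\langle q,\theta+s\,\partial_s\theta\rangle.$$
By the second equation and (2.1), $r-h_i(a)=O(s)$ for each $a$. Thus $\varrho:=(r-h_i)/\sqrt s\to0$. Applying Lemma 2.1(b) to the graph of $\varrho$, we find $a$ at which $\nabla_a\varrho\to0$. At this $a$,
$$p-\nabla h_i(a)=\sqrt s\,\nabla_a\varrho-s(D_a\theta)^Tq=o(\sqrt s),$$
contrary to the definition of $S^i$.

(iii) By Lemma 2.1(a), we may assume that $(\operatorname{cl}S)_a=\operatorname{cl}(S_a)$ on $U$. Fix $a$ and a definable $C^1$ curve $(\theta(t),q(t))$ in $X_a$. Lift the curve to $\operatorname{cl}(S_a)\cap\{s=0\}$. Over a subinterval of any given parameter interval, Lemma 2.1(b) gives a $C^2$ map $(\theta,p,q,r)(t,s)\in S_{(a,s)}$ converging to the lift. Since $a$ is fixed, isotropy gives
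$$\partial_tr=s\langle q,\partial_t\theta\rangle,\qquad \partial_sr=\langle q,\theta+s\,\partial_s\theta\rangle.$$
Equating the mixed derivatives of $r$, we get
$$\langle s\,\partial_sq,\partial_t\theta\rangle=\langle\partial_tq,\theta+s\,\partial_s\theta\rangle.$$
By (2.1), letting $s\downarrow0$ gives $\langle\dot q(t),\theta(t)\rangle=0$. □

### 2.1. A theorem of Sard type

Let $R$ be bounded and isotropic, and let $\psi:\mathbb R^m\to\mathbb R$ be convex. We do not assume that $\psi$ is definable. Put
$$\Sigma(y):=\{(\lambda,r):\ (\lambda,u,r)\in R\text{ and }y-u\in\partial\psi(\lambda)\text{ for some }u\}.\tag{2.3}$$

We first parameterize the solutions lying over one graph $M$ of Lemma 2.2. Fix one function $h=h_i$ and an open ball $W$ with $\operatorname{cl}W\subset U$. On bounded sets, $\psi$ is a maximum of affine functions with bounded slopes. So for large $\rho$ the function
$$\psi(a,\mu(a)+b)+\tfrac12\rho\|a\|^2$$
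is convex and Lipschitz on $W\times\{\|b\|<1\}$. Extend it to a finite convex function $\Psi$ on $\mathbb R^m$. For $a\in W$, $\|b\|<1$ and $z\in\partial\psi(\lambda)$, we have
$$(\zeta,z'')\in\partial\Psi(a,b),\qquad\text{where }\zeta:=z'+D\mu(a)^Tz''+\rho a.\tag{2.4}$$
The equation $y=u+z$ becomes
$$y'=p+\zeta-\rho a-D\mu(a)^Ty'',\qquad y''=q+z''.\tag{2.5}$$

Following Minty (1962), we use the proximal mapping $A$ of $\Psi(\cdot,0)$, which is nonexpansive. On the open set $A^{-1}(W)\times\mathbb R^{m-k}$, define the locally Lipschitz map
$$\Phi(\xi,\eta):=\big(\nabla h(A(\xi))+\xi-(1+\rho)A(\xi)-D\mu(A(\xi))^T\eta,\ \eta\big).\tag{2.6}$$
Suppose that $((a,\mu(a)),h(a))\in\Sigma(y)$ with $a\in W$. Then $p=\nabla h(a)$, so (2.5) determines $\zeta$ from $a$ and $y$. By (2.4), the point $\xi:=a+\zeta$ satisfies
$$A(\xi)=a,\qquad\Phi(\xi,y'')=y.\tag{2.7}$$
Countably many maps $\Phi$ account in this way for all points of all the sets $\Sigma(y)$.

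A locally Lipschitz map from an open subset of $\mathbb R^m$ to $\mathbb R^m$ sends null sets to null sets. By the area formula, it also sends the set where its derivative is singular to a null set (Evans and Gariepy 1992, Chapter 3). Hence, for almost every $y$, each $\Phi$ has an invertible derivative at every preimage of $y$. In particular, these preimages are isolated.

**Proposition 2.1.** (a) *The set $\Sigma(y)$ is at most countable for almost every $y$.*

(b) *Let $X$ be a bounded definable set of pairs $(\theta,q)\in\mathbb R^l\times\mathbb R^l$ with $\|\theta\|=1$, on which $\langle\theta,dq\rangle$ vanishes. Then for every nonempty compact convex set $C\subset\mathbb R^l$, the following set is null:*
$$E(X,C):=\{q+c:\ (\theta,q)\in X,\ c\in C,\ \langle\theta,c\rangle=\sigma(\theta,C)\}.$$

*Proof.* Part (a) follows from (2.7) and the preceding paragraph. For (b), apply (a) to $\psi=\sigma(\cdot,C)$ and the isotropic set
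$$\{(s\theta,q,s\langle\theta,q\rangle):(\theta,q)\in X,\ 1\le s\le2\}.$$
If $y\in E(X,C)$, the corresponding $\Sigma(y)$ contains a segment and is uncountable. □

Countability is not enough for our purpose. A solution over $M$ may be approached by solutions lying off $M$, and the map $\Phi$ does not describe those. For definable $\psi$ this is generically excluded by counting dimensions, an argument that is not available here. We show instead that such solutions come so close to $M$ that $\Phi$ describes them to first order.

**Theorem 2.1.** *Let $R$ be compact and isotropic, and let $\psi:\mathbb R^m\to\mathbb R$ be convex. For almost every $y$, the set $\Sigma(y)$ is finite, and each $(\bar\lambda,\bar r)\in\Sigma(y)$ has a matrix $H$ such that*
$$\lambda_j=\bar\lambda+H(y_j-y)+o(\|y_j-y\|)\tag{2.8}$$
*whenever $y_j\to y$, $(\lambda_j,r_j)\in\Sigma(y_j)$ and $(\lambda_j,r_j)\to(\bar\lambda,\bar r)$.*

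*Proof.* We first specify the exceptional set. For each of the countably many maps $\Phi$, put
$$C(\xi):=\{c\in\mathbb R^{m-k}:(\xi-A(\xi),c)\in\partial\Psi(A(\xi),0)\}.$$
This set is compact and convex. It is nonempty because $\xi-A(\xi)$ is a subgradient of $\Psi(\cdot,0)$ at $A(\xi)$ and $\Psi$ is finite. The mapping $C$ is locally bounded and has closed graph, so it is Borel measurable for the Hausdorff metric.

Call $(\xi,\eta)$ *good* if:

1. $A$ is differentiable at $\xi$;
2. $\xi$ belongs to, and is a density point of, a set $F$ on which $C$ is continuous;
3. $\eta\notin E(X_{A(\xi)},C(\xi))$.

The first two conditions hold almost everywhere by the theorems of Rademacher, Lusin and Lebesgue. The third fails on a projection of a Borel set, hence on a measurable set. Each section of that set with $\xi$ fixed is null by Lemma 2.2(iii) and Proposition 2.1(b). So almost every point is good. (For $k=m$ the last two conditions are void.) Consequently, for almost every $y$, all preimages of $y$ under all the maps $\Phi$ are good points at which $D\Phi$ is invertible.

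Fix such a $y$ and a pair $(\bar\lambda,\bar r)\in\Sigma(y)$. Choose $M$, $h$, $W$ and $a\in W$ with $\bar\lambda=(a,\mu(a))$ and $\bar r=h(a)$, and let $\xi$ be as in (2.7). The matrix $H$ will depend only on these choices, so we may pass to subsequences when proving (2.8).

Write $y_j=u_j+z_j$ as in (2.3), and use the notation of (2.2) and (2.4). We may assume that $q_j\to q$ and $z_j''\to c$. By Lemma 2.2(ii) and (2.5), the points $\xi_j:=a_j+\zeta_j$ converge to $\xi$. It follows that $c\in C(\xi)$ and $y''=q+c$. With $t_j:=\|\xi_j-\xi\|$, we claim that
$$\|a_j-A(\xi_j)\|+\|b_j\|^{1/2}=o(t_j).\tag{2.9}$$

If $b_j=0$, the left side is zero. So suppose that $b_j\ne0$ and $\theta_j:=b_j/\|b_j\|\to\theta$. Then $(\theta,q)\in X_a$, and condition 3 gives
$$\langle\theta,c\rangle<\sigma(\theta,C(\xi)).$$
By condition 2, there are $\tilde\xi_j\in F$ with $\|\tilde\xi_j-\xi_j\|=o(t_j)$, and $C(\tilde\xi_j)\to C(\xi)$. Hence there are $c_j\in C(\tilde\xi_j)$ and $\kappa>0$ such that $\langle\theta_j,c_j-z_j''\rangle\ge\kappa$ for large $j$.

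Now apply monotonicity of $\partial\Psi$ to the two subgradients
$$(\xi_j-a_j,z_j'')\in\partial\Psi(a_j,b_j),\qquad(\tilde\xi_j-A(\tilde\xi_j),c_j)\in\partial\Psi(A(\tilde\xi_j),0).$$
With $e_j:=a_j-A(\tilde\xi_j)$, this gives
$$\|e_j\|^2+\kappa\|b_j\|\le\langle e_j,\xi_j-\tilde\xi_j\rangle.\tag{2.10}$$
Therefore $\|e_j\|\le\|\xi_j-\tilde\xi_j\|$ and $\kappa\|b_j\|\le\|\xi_j-\tilde\xi_j\|^2$. Since $A$ is nonexpansive, (2.9) follows.

By (2.9) and Lemma 2.2(ii), $p_j=\nabla h(A(\xi_j))+o(t_j)$. Substituting in (2.5) and (2.2), we obtain
$$y_j=\Phi(\xi_j,y_j'')+o(t_j),\qquad\lambda_j=\big(A(\xi_j),\mu(A(\xi_j))\big)+o(t_j).$$
Because $D\Phi(\xi,y'')$ is invertible, the first relation gives
$$(\xi_j-\xi,\ y_j''-y'')=D\Phi(\xi,y'')^{-1}(y_j-y)+o(\|y_j-y\|).$$
Because $A$ is differentiable at $\xi$, the second relation then gives (2.8).

Finally, take $y_j=y$ in (2.8). Together with Lemma 2.2(i), this shows that every point of the compact set $\Sigma(y)$ is isolated. So $\Sigma(y)$ is finite. □

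## 3. Generic existence of augmented Lagrange multipliers

Let $v(y)$ be finite. A vector $\lambda$ is an *augmented Lagrange multiplier* of $(P_y)$ if, for some $\tau\ge0$,
$$v(y+p)\ge v(y)+\langle\lambda,p\rangle-\tau\|p\|^2\qquad\forall\,p\in\mathbb R^m.\tag{3.1}$$
Let $\mathcal A(y)$ be the set of these vectors. Inequality (3.1) holds exactly when $\lambda$ solves the augmented dual problem with penalty $\tau$ and there is no duality gap (Shapiro and Sun 2004, Theorem 2.1).

We use the following assumptions.

**(T)** The function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, $G$ is continuous, and both are tame.

**(C)** For every $c>0$, the set $\{x:f(x)\le c,\ \operatorname{dist}(G(x),K)\le c\}$ is bounded.

**(R)** There are constants $c_0,c_1$ such that $v(y)\ge c_0-c_1\|y\|^2$ for all $y$.

Condition (C) is an inf-compactness condition. Together with (T), it implies that $v$ is lower semicontinuous and that $(P_y)$ has a solution for every $y\in\operatorname{dom}v:=\{y:v(y)<+\infty\}$. Condition (R) comes from Rockafellar (1974). It is necessary for any $\mathcal A(y)$ to be nonempty, and it holds if $f$ is bounded below.

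**Lemma 3.1.** *Let a function $v$ be Lipschitz near $y$ and differentiable at $y$. If $\partial v(y)$ is finite, then $\partial v(y)=\{\nabla v(y)\}$.*

*Proof.* Suppose that $\lambda\in\partial v(y)$ and $e:=\nabla v(y)-\lambda\ne0$. Choose $c$ strictly between $\langle\lambda,e\rangle$ and $\langle\nabla v(y),e\rangle$, and outside the finite set $\langle\partial v(y),e\rangle$. The mapping $\partial v$ is locally bounded with closed graph near $y$. So $c\notin\langle\partial v(\tilde y),e\rangle$ for all $\tilde y$ near $y$.

Take $y_j\to y$ and $\lambda_j\in\hat\partial v(y_j)$ with $\lambda_j\to\lambda$, and put $\varphi_j(t):=v(y_j+te)-ct$. Fix a small $T>0$ with $v(y+Te)-cT>v(y)$. For large $j$ we have $\varphi_j(T)>\varphi_j(0)$. We also have $\varphi_j(t)>\varphi_j(0)$ for $t<0$ close to zero, because $\langle\lambda_j,e\rangle<c$.

Hence $\varphi_j$ has a local minimizer $t\in(-T,T)$. The chain rule (Rockafellar and Wets 1998, Theorem 10.6) gives $c\in\langle\partial v(y_j+te),e\rangle$, a contradiction. □

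**Theorem 3.1.** *Let $K$ be any nonempty closed convex set, and suppose that (T) and (C) hold. Then for almost every $y\in\operatorname{dom}v$, the function $v$ is Lipschitz near $y$ and differentiable at $y$, and there is a matrix $H$ such that, as $p\to0$,*
$$\hat\partial v(y+p)\subset\nabla v(y)+Hp+o(\|p\|)B_1,\tag{3.2}$$
$$v(y+p)=v(y)+\langle\nabla v(y),p\rangle+\tfrac12\langle Hp,p\rangle+o(\|p\|^2).\tag{3.3}$$

*Proof.* **Reduction to compact data.** Let $v_N\ge v$ be the optimal value function obtained by restricting $x$ to $\{x\in B_N:f(x)\le N\}$ and replacing $K$ by $K\cap B_N$. Fix $y\in\operatorname{dom}v$. By (C), there is an integer $N$ such that $v_N=v$ at all points of $y+B_1$ where $v\le v(y)+1$. If $v_N$ is continuous at $y$, it follows that $v_N=v$ near $y$. So it suffices to treat each $v_N$.

We may therefore assume that $K$ is compact, and that $f$ is definable, has compact domain, and is bounded there. The function
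$$w(u):=\inf\{f(x):G(x)=-u\}$$
is then definable and bounded on its compact domain, and $v(y)=\min\{w(u):y-u\in K\}$.

Let $\lambda\in\hat\partial v(y)$, let $u$ attain this minimum, and put $z:=y-u$. We have $w(\cdot)\ge v(\cdot+z)$ with equality at $u$, and $v\le v(y)$ on the convex set $u+K$. Hence
$$\lambda\in\hat\partial w(u),\qquad z\in K,\qquad\langle\lambda,z\rangle=\sigma(\lambda,K).\tag{3.4}$$
By the definition of a Fréchet subgradient, the form $d\omega-\langle\lambda,du\rangle$ vanishes on the definable set
$$Z:=\{(\lambda,u,\omega):\lambda\in\hat\partial w(u),\ \omega=w(u)\}.$$

**Lipschitz continuity.** On $Z$, replace $\lambda$ by the unit vector $(\theta,\theta_0):=(\lambda,1)/\|(\lambda,1)\|$, and take the closure of the resulting set. The form $\theta_0\,d\omega-\langle\theta,du\rangle$ vanishes on this compact set. Let $X$ be the projection to $(\theta,u)$ of its part where $\theta_0=0$. Then $\langle\theta,du\rangle$ vanishes on $X$.

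If $\hat\partial v$ is unbounded on every neighborhood of $y$, passing to the limit in (3.4) gives $y\in E(X,K)$. This set is null by Proposition 2.1(b). At every other point of $\operatorname{dom}v$, the mapping $\hat\partial v$ is locally bounded, so $v$ is Lipschitz nearby (Rockafellar and Wets 1998, Theorem 9.13). By Rademacher's theorem, $v$ is differentiable at almost all of these points.

**Second-order expansion.** For each integer $N$, consider the compact isotropic set
$$R_N:=\operatorname{cl}\{(\lambda,u,\langle\lambda,u\rangle-\omega):(\lambda,u,\omega)\in Z,\ \|\lambda\|\le N\}.$$
Let $\Sigma_N$ be the mapping (2.3) for $R_N$ and $\psi=\sigma(\cdot,K)$. It has closed graph. By (3.4), if $\lambda\in\hat\partial v(\tilde y)$ and $\|\lambda\|\le N$, then
$$\big(\lambda,\ \langle\lambda,\tilde y\rangle-\sigma(\lambda,K)-v(\tilde y)\big)\in\Sigma_N(\tilde y).\tag{3.5}$$

Let $v$ be Lipschitz near $y$ and differentiable at $y$, and let the conclusion of Theorem 2.1 hold at $y$ for every $\Sigma_N$. This is so for almost every $y\in\operatorname{dom}v$. Take $N$ larger than the local Lipschitz constant. Passing to limits in (3.5) shows that $\partial v(y)$ is finite. By Lemma 3.1, $\partial v(y)=\{\nabla v(y)\}$.

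Thus, as $\tilde y\to y$, all the pairs in (3.5) converge to the same point of $\Sigma_N(y)$. Now (2.8) gives (3.2). On almost every ray from $y$, the function $v$ is differentiable at almost every point near $y$. Integrating (3.2) along these rays and using continuity of $v$, we obtain (3.3). □

For continuously differentiable data, let $L(x,\lambda):=f(x)+\langle\lambda,G(x)\rangle$. The set of ordinary Lagrange multipliers of $(P_y)$ at $x$ is
$$\Lambda(x,y):=\{\lambda\in N_K(G(x)+y):D_xL(x,\lambda)=0\}.$$

**Theorem 3.2.** *Let $K$ be any nonempty closed convex set, and suppose that (T), (C) and (R) hold. Then for almost every $y\in\operatorname{dom}v$,*
$$\mathcal A(y)=\{\nabla v(y)\}.$$
*If, in addition, $f$ is real valued and $f$ and $G$ are continuously differentiable, then for almost every $y\in\operatorname{dom}v$ we have $\mathcal A(y)=\Lambda(x,y)$ at every optimal solution $x$ of $(P_y)$.*

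*Proof.* By (3.3), inequality (3.1) holds with $\lambda=\nabla v(y)$ for small $p$ and large $\tau$. By (R), it holds for all $p$ after $\tau$ is increased. Conversely, (3.1) implies $\lambda\in\hat\partial v(y)=\{\nabla v(y)\}$.

For the second assertion, consider the sets
$$\{(\lambda,-G(x),-L(x,\lambda)):D_xL(x,\lambda)=0,\ \|x\|\le N,\ \|\lambda\|\le N\}.$$
They are bounded, and they are isotropic because $dL=\langle G(x),d\lambda\rangle$ wherever $D_xL=0$. Apply Proposition 2.1(a) with $\psi=\sigma(\cdot,K\cap B_N)$ for all large $N$. For almost every $y$, it follows that $\bigcup_x\Lambda(x,y)$ is at most countable. Each $\Lambda(x,y)$ is convex, so it has at most one element. At an optimal $x$ it contains $\mathcal A(y)$ (Shapiro and Sun 2004, Proposition 3.1). □

The equality $\mathcal A=\Lambda$ is the conclusion of Theorem 3.2 of Shapiro and Sun (2004). Here it is obtained for almost every $y$ without their assumptions of a constraint qualification and Lipschitz stability. The optimal solutions need not be isolated.

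Composite objectives $f(x)+g(G(x)+y)$ with a closed proper convex $g$ are covered by taking $K=\operatorname{epi}g$, provided that the reformulated problem satisfies the assumptions. The additional component of the right-hand side only shifts the optimal value.

### 3.1. Counterexamples

The exceptional set can be nonempty even under the usual second-order condition. For $\bar\lambda\in N_K(\bar z)$, consider the sigma term
$$\phi(d):=-\sigma(\bar\lambda,T_K^2(\bar z,d)),\qquad T^2_K(\bar z,d):=\{w:\operatorname{dist}(\bar z+td+\tfrac12t^2w,K)=o(t^2),\ t\downarrow0\}.$$
Shapiro and Sun (2004, end of §3) left open whether $\phi$ is lower semicontinuous for a general convex set. It is not, even at critical directions where it is finite.

**Example 3.1.** Let
$$K:=\{z\in\mathbb R^3:z_3\ge(|z_1|^{3/2}-z_2)_+^{4/3}\},\qquad G(x):=(x_1,0,x_2),\qquad f(x):=x_2-\tfrac12x_1^2.$$
The feasible set of $(P_0)$ is $\{x_2\ge x_1^2\}$. The unique solution is $x=0$, with the unique Lagrange multiplier $\bar\lambda=(0,0,-1)$. Direct substitution gives
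$$T_K^2(0,(\pm1,0,0))=\{w_3\ge2\},\qquad T_K^2(0,(1,\varepsilon,0))=\{w_3\ge0\}\quad(\varepsilon>0).$$
Hence $\phi(1,0,0)=2$, whereas $\phi(1,\varepsilon,0)=0$.

On nonzero critical directions $h=(h_1,0)$ we have $D^2_{xx}L(0,\bar\lambda)(h,h)+\phi(DG(0)h)=h_1^2>0$. However, the point $x=(t^{2/3},0)$ shows that $v(0,t,0)\le-\frac12t^{4/3}$ for $t>0$. So $\bar\lambda$ violates (3.1), and $\mathcal A(0)=\emptyset$.

Without tameness, the exceptional set can fill most of a cube.

**Theorem 3.3.** *Let $G(x):=(x_1,0,x_2)$ and $\varepsilon>0$. There are a $C^\infty$ function $f:\mathbb R^2\to\mathbb R$ and a closed convex set $K\subset\mathbb R^3$ such that (C) and (R) hold, every $(P_y)$ satisfies Slater's condition, and $\mathcal A(y)=\emptyset$ for all $y\in[0,1]^3$ outside a set of measure less than $\varepsilon$.*

*Proof.* The set $K$ will be the epigraph of a convex function with a very flat valley whose position oscillates rapidly. The objective will have many shallow dips, which small changes of $y$ bring into the valley.

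Choose $j_0\ge4$ with $\sum_{j\ge j_0}16\cdot2^{-j}<\varepsilon$. All indices below are at least $j_0$. Put
$$r_j:=10^{-j^2},\qquad\varepsilon_j:=\sum_{i>j}r_i\le2r_{j+1},\qquad\delta_j:=2^j\varepsilon_j.$$
Fix $\delta_j$-periodic $C^\infty$ functions $\beta_j:\mathbb R\to[0,1]$ that equal one on $\delta_j\mathbb Z$ and vanish at distance $\varepsilon_j$ or more from it. For numbers $T_j>0$, define
$$\gamma_j(\eta):=\sum_{i\le j}r_i\sin(\eta/T_i),\qquad m_j:=2^{-j}T_j^2/r_j,$$
with $\gamma_{j_0-1}:=0$. Choose the $T_j$ successively, so small that
$$T_j\le r_j,\qquad\|\gamma_{j-1}'\|_\infty\le\frac{r_j}{8T_j},\qquad\|\gamma_{j-1}''\|_\infty\le\frac{r_j}{T_j^2},\qquad m_j\varepsilon_j\|\beta_j\|_{C^j}\le2^{-j}.\tag{3.6}$$
The limit $\gamma:=\lim\gamma_j$ is continuous, with $|\gamma-\gamma_j|\le\varepsilon_j$ and $|\gamma|\le1$. Put
$$h:=-\sum_jm_j\varepsilon_j\beta_j,\qquad Q(s,\eta):=(|s|-1)_++\sum_jm_j\big(|s-\gamma_j(\eta)|-\varepsilon_j\big)_+ .$$

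By (3.6), $h$ is $C^\infty$, $-1\le h\le0$, and $Q$ is finite. Since $m_j\|\gamma_j''\|_\infty\le2^{1-j}$, the $j$th term of $Q$ becomes a maximum of three convex functions when $2^{-j}\eta^2$ is added. Hence $g(s,\eta):=\eta^2+Q(s,\eta)$ is convex.

Take $K:=\operatorname{epi}g$ and $f(x):=h(x_1)+x_2$. Slater's condition holds because $g$ is finite. Condition (C) holds because $g(s,\eta)\ge|s|-1$ and $h$ is bounded. Moreover,
$$v(y)=y_2^2-y_3+V(y),\qquad V(y):=\min_{x_1}\{h(x_1)+Q(x_1+y_1,y_2)\}\ge-1,$$
which gives (R). Let $\chi(y):=\gamma(y_2)-y_1$. Since $Q(\gamma(\eta),\eta)=0$,
$$V(y)\le h(\chi(y))\le0\qquad\forall\,y.\tag{3.7}$$

Consider the points $y\in[0,1]^3$ such that
$$\operatorname{dist}(\chi(y),\delta_j\mathbb Z)\ge4\varepsilon_j\ \text{ for all }j,\qquad|\cos(y_2/T_j)|\ge\tfrac12\ \text{ for infinitely many }j.\tag{3.8}$$
Integrating in $y_1$, we see that the first condition fails on a set of measure at most $\sum_j8\varepsilon_j(\delta_j^{-1}+1)<\varepsilon$. The second holds almost everywhere. Indeed, by the Riemann–Lebesgue lemma, the average of $\cos^2(y_2/T_j)$ over any subset of $[0,1]$ of positive measure tends to $1/2$.

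Fix $y$ satisfying (3.8). If $\beta_j(x_1)\ne0$, then $|x_1-\chi(y)|\ge3\varepsilon_j$, and so $|x_1+y_1-\gamma_j(y_2)|\ge2\varepsilon_j$. The $j$th term of $Q$ is then at least $m_j\varepsilon_j$, which offsets the $j$th term of $h$. Thus $V(y)=0$, and by (3.7) the point $y$ maximizes $V$. If $\mathcal A(y)$ were nonempty, $V$ would have a quadratic minorant touching it at $y$, necessarily with zero slope. For some $\tau$ we would then have
$$V(\tilde y)\ge-\tau\|\tilde y-y\|^2\qquad\forall\,\tilde y.\tag{3.9}$$

Put $t_j:=16T_j\delta_j/r_j$, so that $t_j/T_j\to0$. Take a large $j$ with $|\cos(y_2/T_j)|\ge1/2$. On $[y_2,y_2+t_j]$ we have $|\cos(\eta/T_j)|\ge1/4$, and hence $|\gamma_j'|\ge r_j/(8T_j)$. Over this interval $\gamma_j$ changes by at least $2\delta_j$, and $\gamma$ by at least $2\delta_j-2\varepsilon_j\ge\delta_j$.

There is therefore $\tilde y$ with $\|\tilde y-y\|\le t_j$ and $\chi(\tilde y)\in\delta_j\mathbb Z$. By (3.7), $V(\tilde y)\le-m_j\varepsilon_j$. But
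$$\frac{m_j\varepsilon_j}{t_j^2}=\frac{r_j}{256\cdot8^j\varepsilon_j}\ge\frac{10^{2j+1}}{512\cdot8^j}\to\infty,$$
which contradicts (3.9). □

The two theorems give an exact threshold between analytic and smooth data. Let $1=M_0\le M_1\le\cdots$ be *strongly log-convex*, meaning that $M_k/k!$ is log-convex. The Denjoy–Carleman class $C\{M\}$ consists of the $C^\infty$ functions $\varphi$ that satisfy, on each compact set, bounds $|\partial^\alpha\varphi|\le c^{|\alpha|+1}M_{|\alpha|}$ for some $c$. It is quasianalytic exactly when $\sum_kM_{k-1}/M_k=\infty$.

**Corollary 3.1.** *For such a sequence, the following are equivalent.*

(i) *The class $C\{M\}$ is quasianalytic.*

(ii) *For every problem (1.1) with $f$ and $G$ of class $C\{M\}$ that satisfies (C) and (R), the set $\mathcal A(y)$ is nonempty for almost every $y\in\operatorname{dom}v$.*

*Proof.* Under (i), the restrictions of functions of the class to compact boxes are definable in an o-minimal structure (Rolin et al. 2003). So (ii) follows from Theorem 3.2.

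Suppose that (i) fails. For any positive, nonincreasing, summable sequence $(a_k)_{k\ge0}$, there is a nonnegative $C^\infty$ function $\beta$ with integral one, support in $[0,\sum_ka_k]$, and $|\beta^{(k)}|\le2^k/(a_0\cdots a_k)$ (Hörmander 1990, Theorem 1.3.5). Take $a_0$ small and $a_k:=\min\{a_0,M_{k-1}/M_k\}$. This gives bump functions with arbitrarily short support and finite norm
$$\|\beta\|_M:=\sup_k\frac{\|\beta^{(k)}\|_\infty}{2^kM_k}.$$
After translation, normalization and periodic extension, they serve as the $\beta_j$ in the proof of Theorem 3.3. The $\beta_j$ are fixed before the $T_j$, so we can add the requirement $m_j\varepsilon_j\|\beta_j\|_M\le2^{-j}$ to (3.6). Then $f$ is of class $C\{M\}$, and (ii) fails. □

## 4. Stability of the multiplier update

For $\tau>0$, the augmented Lagrangian of $(P_y)$ is
$$\mathscr L(x,\lambda,\tau):=\min_p\{f(x)-\langle\lambda,p\rangle+\tau\|p\|^2:\ G(x)+y+p\in K\}.\tag{4.1}$$
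The minimum is attained at $p=P_K(G(x)+y+\lambda/(2\tau))-G(x)-y$. One step of the method of multipliers takes a *global* minimizer $x$ of $\mathscr L(\cdot,\lambda,\tau)$, with the corresponding $p$, and sets
$$\lambda^+:=\lambda-2\tau p.\tag{4.2}$$
Linear convergence of this iteration is usually derived from a second-order sufficient condition (cf. Fernández and Solodov 2012, Hang and Sarabi 2023). Here it follows from (3.2).

**Theorem 4.1.** *Let $K$ be any nonempty closed convex set, and suppose that (T), (C) and (R) hold. For almost every $y\in\operatorname{dom}v$ there are $\bar\tau,\kappa,\varepsilon>0$ with the following property, where $\bar\lambda:=\nabla v(y)$. If $\tau>\bar\tau$ and $\|\lambda-\bar\lambda\|\le\varepsilon(\tau-\bar\tau)$, then $\mathscr L(\cdot,\lambda,\tau)$ has global minimizers, and each of them gives*
$$\|\lambda^+-\bar\lambda\|\le\frac{\kappa}{\tau-\bar\tau}\,\|\lambda-\bar\lambda\|.\tag{4.3}$$
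*Consequently, from any $\lambda_0$ and with any fixed $\tau>\bar\tau+\max\{\kappa,\|\lambda_0-\bar\lambda\|/\varepsilon\}$, the multipliers converge Q-linearly to $\bar\lambda$. The primal iterates are bounded, and their accumulation points solve $(P_y)$.*

*Proof.* Let $y$ be as in Theorems 3.1 and 3.2, and let (3.1) hold for $\bar\lambda$ and $\bar\tau>0$. By (3.2), there are $\kappa,\varepsilon>0$ such that
$$\hat\partial v(y+p)\subset\bar\lambda+\kappa\|p\|B_1\qquad\text{for }\|p\|\le\varepsilon.\tag{4.4}$$
For $\tau>\bar\tau$, the function $p\mapsto v(y+p)-\langle\lambda,p\rangle+\tau\|p\|^2$ is lower semicontinuous and coercive, so it has a minimizer. A pair $(x,p)$ minimizes the expression in (4.1) jointly exactly when $p$ is such a minimizer and $x$ solves $(P_{y+p})$. This proves existence, and it shows that $\lambda^+\in\hat\partial v(y+p)$.

Comparing $p$ with zero and using (3.1), we get
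$$(\tau-\bar\tau)\|p\|^2\le\langle\lambda-\bar\lambda,p\rangle.$$
So $\|p\|\le\|\lambda-\bar\lambda\|/(\tau-\bar\tau)\le\varepsilon$, and (4.4) gives (4.3).

By induction, $\lambda_j\to\bar\lambda$ Q-linearly and $p_j\to0$. Since $G(x_j)+y+p_j\in K$ and $f(x_j)=v(y+p_j)\to v(y)$, the last assertion follows from (C), continuity of $G$ and lower semicontinuity of $f$. □
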